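# The Space Complexity of Independence when Coordinates Arrive Separately

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the distributed model of Indyk and McGregor, in which the $k$ coordinates of each record in $[n]^k$ reach a streaming algorithm separately and in adversarial order. We prove the following space bounds for every fixed $k\ge2$ and small constant error. They are tight up to factors polylogarithmic in $n$ and the stream length. Additively approximating the $\ell_1$ distance from independence, or the mutual information, takes $n^{k-1}$ space in any constant number of passes. Testing independence takes $n^{k/2}$ space in one pass. It takes $n^{(k-1)/2}$ space in two passes (three if $k=2$) or any larger constant number. For pairs, we also show that one-pass $\epsilon$-additive approximation of the $\ell_1$ distance takes $\tilde\Theta(n/\epsilon^2)$ space, where the previous bounds were $\tilde O(n^2/\epsilon^2)$ and $\Omega(\sqrt n)$. The one-pass testing bound is polynomially larger than the communication needed by players who each hold one coordinate.

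## 1 Introduction

Indyk and McGregor [14] asked how much space is needed to measure the dependence between attributes in a data stream, and proposed two models. In the *centralized model* each record arrives whole. Here polylogarithmic space is now known to suffice for approximating the $\ell_1$ distance from independence of any fixed number of attributes [5, 16].

In the *distributed model* the attributes of a record arrive separately, linked only by a common index. This is the situation when several routers or sensors log the same events, or when a table is stored by columns. For this model, [14] showed that deciding exact independence needs space linear in the length of the stream. For additive error it gave an algorithm that samples enough pairs to learn the entire joint distribution, using $\tilde O(n^2/\epsilon^2)$ space. In this paper we determine how far one can improve on sampling whole records.

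**The Distributed Model:** There are $m$ records $x_1,\dots,x_m\in[n]^k$. The stream consists of the $km$ items $(x_t^j,t,j)$ in arbitrary order. Let $r$ be the empirical distribution of the records, let $p_1,\dots,p_k$ be its marginals, and let $s=p_1\otimes\dots\otimes p_k$. We consider the $\ell_1$ distance $|r-s|$ and the mutual information $I=\sum_jH(p_j)-H(r)$, which for $k>2$ is also called total correlation.

We also consider an easier decision problem. An *$\epsilon$-tester* must, with probability $3/4$, accept if $|r-s|\le\epsilon^2n^{-k}$ and reject if $|r-s|\ge\epsilon$. The small tolerance ensures that a long stream from independent sources is accepted.

**Our Results and Techniques:** For fixed $k\ge2$ and $\epsilon\le1/8$ we show the following.

1. A 1-pass, $\tilde O(n^{k-1}/\epsilon^2)$-space, $\epsilon$-additive approximation of $|r-s|$ and of $I$ (Theorem 3.1).

2. Any 1-pass $\epsilon$-tester or $\epsilon$-additive approximation of $|r-s|$ needs $\Omega(n^{k/2}/\epsilon^2)$ space (Theorem 4.1). Hence, up to logarithmic factors:

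   (a) Sampling whole records is an optimal 1-pass tester.

   (b) For $k=2$, our approximation of $|r-s|$ is optimal in both $n$ and $\epsilon$.

3. Any $P$-pass approximation of $|r-s|$ with constant additive error below 1, or of $I$ with any constant additive error, needs $\Omega(n^{k-1}/(P\log n))$ space (Theorem 5.1).

4. For constant $\epsilon$, there is an $\tilde O(n^{(k-1)/2})$-space tester that takes two passes if $k\ge3$ and three if $k=2$ (Theorem 3.3). Any $P$-pass tester needs $\Omega(n^{(k-1)/2}/P)$ space (Theorem 5.1).

The first algorithm samples indices and symbols at several reciprocal rates. Each rate is used to estimate a correction to the previous one.

By the fourth result, the second cannot be proved by giving each coordinate to a different player. We instead use two groups of records whose coordinates arrive in different orders. Each group is far from independent, and the question is whether their dependencies cancel.

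For the multi-pass bounds, we view the acceptance probability of a $C$-bit protocol as a polynomial in the strength $\theta$ of a planted correlation. We show that on a large complex disc it grows only like $\exp(O(C|\theta|/n^{k-1}))$, however many records there are. This lets us apply the moment-matching method of statistics to interactive protocols.

**Related Work:** The closest work is by Andoni, Malkin, and Nosatzki [3]. For two players who hold the two coordinates of unlimited samples, they test independence with $\tilde O(\sqrt n)$ bits at constant $\epsilon$. They prove an $\Omega(\sqrt n)$ bound for one-way protocols and conjecture that their bounds are also tight for two-way protocols. The proof of Theorem 5.1(b) confirms this for unlimited samples. The lower bounds of [14] concern exact or multiplicative answers and do not apply to constant additive error.

Testing and estimating correlation with limited communication have also been studied for fixed alphabets and Gaussian sources [2, 13]. The related collision problem is studied in [10, 24].

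We borrow several tools. Sampling at two levels is used for joins [6], and telescoping over sample sizes is the multilevel Monte Carlo method [9]. Our lower bounds use the density-restoring partitions of [11, 12] and a simple form of global hypercontractivity [15]. These two ideas were combined for streaming Max-Cut in [7], and hypercontractivity was used for one-way protocols in [8]. Random sign perturbations [19] and moment matching [21, 23] come from sample complexity.

## 2 Preliminaries

**Notation:** Throughout, $k\ge2$ is fixed, $n$ is sufficiently large, $0<\epsilon\le1/8$, and
$$N=n^{k-1}.$$
Constants may depend on $k$, and $\tilde O$ hides factors of $\mathrm{polylog}(m,n)$. Algorithms know $m$ and $n$. An $(\epsilon,\delta)$-additive approximation is within $\epsilon$ of the true value with probability $1-\delta$.

We write $|\cdot|$ for the $\ell_1$ norm and $\|\cdot\|$ for the $\ell_2$ or operator norm. The uniform distribution is $u$, and all densities are relative to it. Entropy and $I$ are in bits, while the divergence $\mathrm{KL}$ is in nats. For a density $f$ we put $\mathrm{KL}(f)=E[f\ln f]$. For signs $\sigma_t$ we put $\sigma^S=\prod_{t\in S}\sigma_t$.

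**Lower-Bounds:** If the stream is cut into $k$ segments held by $k$ players, a $P$-pass, $W$-space algorithm gives a public-coin blackboard protocol with $C=O(PW)$ bits, including the output. Once the coins are fixed, the transcripts partition the inputs into at most $2^C$ *boxes* $A_1\times\dots\times A_k$. One pass and two segments give a single $W$-bit message. All our lower bounds are for error probability $1/4$ and use streams of length $\mathrm{poly}(n/\epsilon)$.

Our hard streams consist of independent records whose average law $\mu$ has uniform marginals. Since $\mathrm{Var}[r(x)]\le\mu(x)/m$ and $|s-u|\le k|r-\mu|$,
$$E|r-\mu|\le\sqrt{n^k/m}\qquad\text{and}\qquad\big||r-s|-|\mu-u|\big|\le(k+1)|r-\mu|.\tag{2.1}$$

We use two known inequalities.

FACT 2.1 (Bonami; see [18]). *If $g:\{\pm1\}^F\to\mathbb R$ has Fourier coefficients $\hat g(S)$ and $0\le\kappa\le1$, then $\sum_S\kappa^{|S|}\hat g(S)^2\le(E|g|^{1+\kappa})^{2/(1+\kappa)}$.*

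FACT 2.2 (Reverse hypercontractivity [17]). *Let $f\ge0$ on $[n]^D$. Let $Tf(z)$ be the mean of $f$ after each coordinate of $z$ is independently resampled with probability $1/2$. Then $\exp(E\ln Tf)\ge(E\sqrt f)^2$.*

For a density $f$, Jensen's inequality gives $(E\sqrt f)^2\ge e^{-\mathrm{KL}(f)}$. Hence
$$E\ln Tf\ge-\mathrm{KL}(f).\tag{2.2}$$

## 3 Algorithms

**3.1 Additive Approximation:** We can afford to store the marginals exactly. Both problems then reduce to estimating a sum $\Phi(r)=\sum_x\psi_x(r(x))$ with $\psi_x(0)=0$. For $|r-s|$ take $\psi_x(v)=2\max(v-s(x),0)$. For $I$ it suffices to estimate $H(r)$, so take $\psi_x(v)=-v\lg v$. On the set $\{0\}\cup[1/m,m]$ both functions are $G$-Lipschitz with $G=\lg m+2$.

The next lemma bounds the error from sampling symbols.

LEMMA 3.1. *Let $A=A_1\times\dots\times A_k$, where each symbol joins each $A_j$ independently with probability $\alpha\ge1/(2n)$. For $D:[n]^k\to\mathbb R$, the variable $\alpha^{-k}\sum_{x\in A}D(x)$ has mean $\sum_xD(x)$ and variance at most $3^kN\|D\|^2/\alpha$.*

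*Proof.* The mean is clear. If $x$ and $y$ agree exactly on the coordinates $S$, their rescaled indicators have covariance $\alpha^{-|S|}-1$. By Cauchy–Schwarz, the variance is at most
$$\sum_{S\ne\emptyset}\alpha^{-|S|}\sum_{x,y:\,x_S=y_S}|D(x)D(y)|\le\sum_{S\neq\emptyset}\alpha^{-|S|}n^{k-|S|}\|D\|^2.$$
Finally, $\alpha^{-|S|}n^{k-|S|}\le2^{|S|}N/\alpha$. ∎

---

**Algorithm: Approximation of $\Phi(r)$, with parameter $\Lambda\ge1$**

1. Let $L=\lceil\lg n\rceil$. Let $\rho$ be the power of two in $[\Lambda N/m,\,2\Lambda N/m)$, and let $\rho_\ell=\min(1,2^\ell\rho)$ for $0\le\ell\le L$.
2. Choose a pairwise independent hash $h:[m]\to[0,1)$ with uniform $\lceil\lg m\rceil$-bit values. Let $T_\ell=\{t:h(t)<\rho_\ell\}$.
3. For each $\ell$, independently choose and store the sides of $A_\ell=A_{\ell,1}\times\dots\times A_{\ell,k}$ as in Lemma 3.1, with $\alpha=2^{-\ell}$.
4. For each item $(a,t,j)$, update $p_j$. Store the item at every level $\ell$ with $t\in T_\ell$ and $a\in A_{\ell,j}$.
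5. Define $r_\ell(x)=|\{t\in T_\ell:x_t=x\}|/(m\rho_\ell)$ and $r_{-1}=0$. Return
$$\Upsilon=\sum_{\ell=0}^L2^{k\ell}\sum_{x\in A_\ell}D_\ell(x),\qquad D_\ell(x)=\psi_x(r_\ell(x))-\psi_x(r_{\ell-1}(x)).$$

Figure 1: Single-Pass Approximation of $|r-s|$ and $H(r)$

---

THEOREM 3.1. *There is a single-pass, $\tilde O(n^{k-1}\epsilon^{-2}\log\delta^{-1})$-space, $(\epsilon,\delta)$-additive approximation of $|r-s|$ and of $I$.*

*Proof.* We use the algorithm in Fig. 1. Every record with $t\in T_\ell$ and $x_t\in A_\ell$ is stored in full, whatever the order of arrival. Since $T_{\ell-1}\subseteq T_\ell$, we can compute $\Upsilon$. Each level stores at most $2k\Lambda N$ items in expectation. The marginals and the sets $A_{\ell,j}$ take $\tilde O(n)$ bits.

The values of $r$ and $r_\ell$ lie in $\{0\}\cup[1/m,m]$. Pairwise independence gives $E\|r_\ell-r\|^2\le1/(2^\ell\Lambda N)$ for $\ell\ge0$. Therefore
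$$E\|D_\ell\|^2\le\frac{6G^2}{2^\ell\Lambda N}\qquad\text{for }\ell\ge1.$$
Given $h$, the levels are independent, level 0 is deterministic, and the mean of $\Upsilon$ telescopes to $\Phi(r_L)$. By Lemma 3.1,
$$E(\Upsilon-\Phi(r_L))^2\le6\cdot3^kLG^2/\Lambda.$$
Moreover, $E|\Phi(r_L)-\Phi(r)|\le G\sqrt{n^k/(2^L\Lambda N)}\le G/\sqrt\Lambda$.

Thus some $\Lambda=O(LG^2/\epsilon^2)$ gives error at most $\epsilon$ with probability $9/10$. Abort any run that exceeds ten times the bound on its expected space, and take the median of $O(\log\delta^{-1})$ runs. ∎

**3.2 Testing:** In one pass we simply sample records. Acharya, Daskalakis, and Kamath [1] showed that $O((n^{k/2}+kn)/\epsilon^2)$ samples distinguish a product distribution on $[n]^k$ from one that is $\epsilon$-far from every product distribution. This has the following direct consequence.

THEOREM 3.2. *There is a single-pass, $\tilde O(n^{k/2}/\epsilon^2)$-space $\epsilon$-tester.*

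*Proof.* Choose $O(n^{k/2}/\epsilon^2)$ random indices in advance and store their records. Every product distribution $q$ satisfies $|r-s|\le(k+1)|r-q|$, so the test of [1] with parameter $\epsilon/(k+1)$ rejects when it should. If $|r-s|\le\epsilon^2n^{-k}$, the whole sample is within $o(1)$ in variation distance of a sample from $s$. ∎

With more passes we can condition on the first coordinate. We need a version of the collision-based identity test [4] that only evaluates the reference distribution at the sampled points.

LEMMA 3.2. *Fix $\epsilon$, and let $p,q$ be distributions on $N$ points. From $O(\sqrt N)$ samples of $p$ and the values of $q$ at those samples, one can distinguish $p=q$ from $|p-q|\ge\epsilon/2$ with probability $3/4$.*

*Proof.* Let $\zeta=\epsilon^2/200$ and $Y=\{y:q(y)\ge\zeta/N\}$. Take $M$ samples, and let $Z$ be the average of $\mathbf 1[y=y'\in Y]/q(y)$ over all pairs of them. Then $EZ=z:=\sum_Yp^2/q$, and
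$$\mathrm{Var}\,Z=O\Big(\frac1{M^2}\sum_Y\frac{p^2}{q^2}+\frac1M\sum_Y\frac{p^3}{q^2}\Big)=O\Big(\frac{zN}{\zeta M^2}+\frac{z^{3/2}\sqrt{N/\zeta}}M\Big).$$
For some $M=O(\sqrt N)$, with probability $3/4$, we have $|Z-z|\le\zeta\max(1,z)$ and the fraction of samples outside $Y$ is within $\zeta$ of $1-p(Y)$. Assume this holds.

Accept if $Z\le1+\zeta$ and that fraction is at most $2\zeta$. We accept when $p=q$. Conversely, acceptance implies $z\le1+3\zeta$ and $p(Y)\ge1-3\zeta$. Then $\sum_Y(p-q)^2/q\le9\zeta$, so $|p-q|\le3\sqrt\zeta+4\zeta<\epsilon/2$. ∎

THEOREM 3.3. *For fixed $\epsilon$ there is an $\tilde O(n^{(k-1)/2})$-space $\epsilon$-tester that takes two passes if $k\ge3$ and three passes if $k=2$.*

*Proof.* Let $q=p_2\otimes\dots\otimes p_k$, and let $r^a$ be the law of the last $k-1$ coordinates given that the first is $a$. By repetition, $M=O(\sqrt N\log n)$ samples reduce the error in Lemma 3.2 to $1/n$.

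For each $0\le\ell\le\lg n$, choose a pairwise independent set $A_\ell\subseteq[n]$ at rate $2^{-\ell}$. In the first pass, compute $p_1(A_\ell)$ and draw $O(M\log n)$ independent uniform indices from $\{t:x_t^1\in A_\ell\}$ by reservoir sampling. Discard the levels with $p_1(A_\ell)<\epsilon/(8n)$. In the second pass, read the sampled records.

Whenever a level has at least $M$ samples with the same first coordinate $a$, test $r^a$ against $q$. Reject if any of these $O(\log^2n)$ tests rejects. If $k\ge3$ then $n\le\sqrt N$, so we can store the marginals. If $k=2$, a third pass evaluates $q$ at the samples.

Suppose $|r-s|\le\epsilon^2n^{-k}$. At each surviving level, the conditional laws of $r$ and $s$ are within $O(1/N)$. All $\tilde O(\sqrt N)$ samples can therefore be coupled with samples from $s$, except with probability $o(1)$. So we accept with probability $1-o(1)$.

Now suppose $|r-s|=E_{a\sim p_1}|r^a-q|\ge\epsilon$. The symbols with $|r^a-q|\ge\epsilon/2$ and $p_1(a)\ge\epsilon/(8n)$ have total mass at least $\epsilon/8$. For some $w$, those among them with $p_1(a)\in[w,2w)$ form a set $B$ of mass $\Omega(1/\log n)$. Consider the smallest rate $2^{-\ell}\ge\min(1,100/|B|)$.

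By the Chebyshev and Markov inequalities, with probability $0.98$ the set $A_\ell$ contains some $a\in B$ and has mass $O(w\log n)$. In that case the level survives, and with probability $1-o(1)$ the symbol $a$ receives $M$ samples and its test rejects. ∎

## 4 A Single-Pass Lower-Bound

**4.1 Spread Sets:** Let $\mathcal A=[n]\times\{\pm1\}$, and write a string $y\in\mathcal A^m$ as $(x,\sigma)$. The first lemma is the density-restoring partition of [11, 12].

LEMMA 4.1. *Every $A\subseteq\mathcal A^m$ can be partitioned into pieces $B$, each with a set $J\subseteq[m]$ and a number $\Delta\ge|J|$, such that:*

1. *$y_J$ is constant on $B$.*
2. *For $y$ uniform in $B$, the density of $y_{[m]\setminus J}$ is at most $2^\Delta$, and $\Pr[x_S=z]\le(2/n)^{|S|}$ for all $S\subseteq[m]\setminus J$ and all $z$.*
3. *For every $\tau$, the pieces with $\Delta\ge\tau$ have total uniform measure at most $2^{-\tau}$.*

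*Proof.* Let $A'$ be the part of $A$ not yet assigned, and let its measure be $2^{-\Delta}$. Choose a maximal $J$, possibly empty, for which some $\xi$ has $\Pr_{A'}[y_J=\xi]\ge n^{-|J|}$. Remove $B=\{y\in A':y_J=\xi\}$ and repeat.

The piece $B$ occupies at least a $2^{|J|-\Delta}$ fraction of $\{y:y_J=\xi\}$. This gives $|J|\le\Delta$ and the density bound. By maximality, every value of $y_S$ has probability at most $n^{-|S|}$ in $B$. Summing over the signs completes item 2. Item 3 holds because $\Delta$ increases from one piece to the next. ∎

For $g:\mathcal A^F\to\mathbb R$, $S\subseteq F$, and $z\in[n]^S$, define $g_S(z)=E[g\cdot\sigma^S\mid x_S=z]$. The next bound is of the kind proved in [15]. The signs allow a short direct proof.

LEMMA 4.2. *Let $\Delta\ge0$. Suppose $|g|\le2^\Delta$ and $E[\,|g|\mid x_S=z]\le2^{|S|}$ for all $S$ and $z$, including $S=\emptyset$. Then for $0\le\gamma\le1/2$,*
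$$\sum_S\gamma^{|S|}E_z[g_S(z)^2]\le2^{4\gamma\Delta}.$$

*Proof.* Let $h(x)=E_\sigma|g(x,\sigma)|$, and let $\hat g_x(S)$ be the Fourier coefficients of $g(x,\cdot)$. Reading $0/0$ as $0$, Cauchy–Schwarz gives
$$g_S(z)^2\le2^{|S|}E[\hat g_x(S)^2/h(x)\mid x_S=z].$$
By Fact 2.1 with $\kappa=2\gamma$, the sum in the lemma is at most
$$E_x\Big[h^{-1}\big(2^{\kappa\Delta}h\big)^{2/(1+\kappa)}\Big]\le2^{2\kappa\Delta}E_x\big[h^{(1-\kappa)/(1+\kappa)}\big]\le2^{2\kappa\Delta}.$$
The last step uses Jensen's inequality and $Eh\le1$. ∎

**4.2 Dependencies that Cancel:** For $M\in\{\pm1\}^{[n]^k}$, let $M_{(j)}$ be its $n\times N$ flattening with rows indexed by coordinate $j$. Define
$$w(M,M')=\max_{j\in\{1,2\}}\big\|M_{(j)}(M'_{(j)})^{\mathsf T}\big\|.$$
Bounding by Frobenius norms shows that $w\le n^k$.

LEMMA 4.3. *Let the pairs $(M_c,M'_c)$, $c\in[n]^k$, be independent, with each entry a uniform sign. Let $\Gamma=\sum_c|E[M_cM'_c]|$. There is an absolute constant $K_1$ such that, for $0\le\beta\le n^{1-k/2}/K_1$,*
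$$\ln E\,e^{\beta w}\le K_1\beta(n^{k/2}+\Gamma).$$

*Proof.* For unit vectors $v,v'$, the number $v^{\mathsf T}M_{(j)}(M'_{(j)})^{\mathsf T}v'$ has mean at most $\Gamma$. It is a sum of $N$ independent terms $XX'$, where $X$ and $X'$ are Rademacher sums of variance one. Since $Ee^{X^2/4}\le\sqrt2$, we have $Ee^{|XX'|/4}\le\sqrt2$. So for an absolute constant $K_0\ge1$,
$$Ee^{\lambda(XX'-EXX')}\le e^{K_0\lambda^2}\qquad\text{for }0\le\lambda\le1/K_0.$$
The operator norm is at most twice the maximum of the bilinear form over a $1/4$-net of the sphere, and there is such a net of size at most $9^n$ [22]. Taking $\lambda=n^{1-k/2}/K_0$ gives
$$Ee^{\lambda w/2}\le2\cdot81^ne^{\lambda\Gamma+K_0\lambda^2N}\le e^{7n+\lambda\Gamma}.$$
For $\beta\le\lambda/2$, Jensen's inequality then gives $\ln Ee^{\beta w}\le(2\beta/\lambda)(7n+\lambda\Gamma)$. ∎

THEOREM 4.1. *For $\epsilon\le1/8$, every single-pass $\epsilon$-tester needs $\Omega(n^{k/2}/\epsilon^2)$ space. So does every single-pass $(\epsilon,1/4)$-additive approximation of $|r-s|$.*

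*Proof.* We use the alphabet $\mathcal A$, of size $2n$, which only affects the constant. Let $\alpha=4\epsilon\le1/2$. Choose $M\in\{\pm1\}^{[n]^k}$ and $b\in\{\pm1\}$ uniformly.

Half of the indices have type 1 and half have type 2. Each record independently receives a uniform *cell* $c\in[n]^k$, and signs $\sigma^1,\dots,\sigma^k$ with density
$$1+\alpha M_c\,\sigma^1\cdots\sigma^k\quad\text{(type 1)},\qquad1+b\,\alpha M_c\,\sigma^1\cdots\sigma^k\quad\text{(type 2)}.$$
The average law has uniform marginals. It is uniform if $b=-1$ and at distance $\alpha$ from uniform if $b=1$. By (2.1), for $m=\mathrm{poly}(n/\epsilon)$ either kind of algorithm determines $b$ with probability at least $0.7$.

Alice holds coordinate 1 of the type 1 records and coordinate 2 of the type 2 records. Her items come first in the stream, and Bob holds the rest. Her input is uniform on $\mathcal A^m$ and independent of $(M,b)$.

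Fix the coins. Alice's $W$-bit message partitions her inputs into at most $2^W$ sets. Refine each by Lemma 4.1 and tell Bob the piece $B$. With probability at least $31/32$ it has $\Delta\le W+5$. Suppose for a contradiction that $W+5\le\zeta n^{k/2}/\alpha^2$ for a small constant $\zeta$. Condition on such a piece and on $b$.

Let $V_1$ be the complete records indexed by $J$, and let $V_2$ be Bob's part of the other records. We will construct a law $R$, not depending on $b$, such that
$$\mathrm{KL}(V_1,V_2\,\|\,R\otimes u)=\mathrm{KL}(V_1\|R)+E\,\mathrm{KL}\big((V_2\mid V_1)\,\|\,u\big)=O(\zeta).\tag{4.1}$$
By Pinsker's inequality, Bob then succeeds with probability at most $1/2+1/32+O(\sqrt\zeta)<0.7$, which is the contradiction.

*The first term.* Let $h_c$ and $h'_c$ count the records of $J$ in cell $c$ with types 1 and 2 respectively. Whatever Alice's symbols are, two records of different types share a cell with probability exactly $n^{-k}$. Hence $E\sum_ch_ch'_c\le\Delta^2/n^k$. Now condition on the cells of these records, which are independent of $(M,b)$.

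The signs of $h$ records in cell $c$ carry at most $h\alpha^2$ nats of information about $M_c$. By Pinsker's inequality, the resulting posterior mean $a$ of $M_c$ satisfies
$$E[a^2]\le2h\alpha^2.\tag{4.2}$$

Let $R_c$ be the law of the type 1 signs in cell $c$, and let $a_c$ be the posterior mean of $M_c$ given these signs. Their law given $M_c$ is $R_c\cdot(1+M_ca_c)$. In the same way, the type 2 signs have law $R'_c\cdot(1+bM_ca'_c)$. None of $R_c,R'_c,a_c,a'_c$ depends on $b$.

Averaging over $M_c$ gives the joint law $(R_c\otimes R'_c)(1+ba_ca'_c)$. Its $\chi^2$-divergence from $R_c\otimes R'_c$ is $E[a_c^2]E[(a'_c)^2]\le4\alpha^4h_ch'_c$, which also bounds its KL-divergence. Let $R$ draw the cells from their true law and the signs from $\bigotimes_c(R_c\otimes R'_c)$. Different cells are independent, so
$$\mathrm{KL}(V_1\|R)\le4\alpha^4\Delta^2/n^k\le4\zeta^2.$$

*The second term.* Let $f$ be the density of Alice's input outside $J$. This part of her input is independent of $(M,V_1)$, and $f$ satisfies the hypotheses of Lemma 4.2. Let $\varphi_M$ be the density of $V_2$ given $M$.

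For two tensors $M,M'$, put $Z_t=M_{(j)}(M'_{(j)})^{\mathsf T}$, where $j$ is the type of $t$. Averaging over Bob's symbols and using $b^2=1$,
$$\begin{aligned}E_u[\varphi_M\varphi_{M'}]&=\mathop{E}_{(x,\sigma),(x',\sigma')\sim f}\ \prod_{t\notin J}\Big(1+\sigma_t\sigma'_t\frac{\alpha^2Z_t(x_t,x'_t)}N\Big)\\&=\sum_SE_{z,z'}\Big[f_S(z)f_S(z')\prod_{t\in S}\frac{\alpha^2Z_t(z_t,z'_t)}N\Big].\end{aligned}$$
As an operator on $L^2([n],u)$, the kernel $\alpha^2Z_t/N$ has norm at most $\gamma=\alpha^2w(M,M')/n^k\le1/4$. Operator norms multiply under tensor products. So Lemma 4.2 bounds the display by $2^{4\gamma\Delta}\le e^{\beta w(M,M')}$, where
$$\beta=3\alpha^2\Delta/n^k\le3\zeta n^{-k/2}.$$

Let $M,M'$ be independent draws from the posterior given $V_1$. Every density satisfies $\mathrm{KL}(\varphi)\le\ln E[\varphi^2]$, so
$$\mathrm{KL}\big((V_2\mid V_1)\,\|\,u\big)\le\ln E\big[e^{\beta w(M,M')}\mid V_1\big].$$
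Keep the cells of $V_1$ fixed and average over its signs, moving the average inside the logarithm by Jensen's inequality. The pairs $(M_c,M'_c)$ are then independent with uniform entries, and $E[M_cM'_c]$ is the mean square of the posterior mean. By (4.2),
$$\Gamma\le2\alpha^2\sum_c(h_c+h'_c)\le2\alpha^2\Delta\le2\zeta n^{k/2}.$$
Lemma 4.3 bounds the second term by $3K_1\zeta(1+2\zeta)$. This proves (4.1). ∎

## 5 Multi-Pass Lower-Bounds

In this section player $j$ holds coordinate $j$ of every record.

**5.1 Complex Correlations:** Let player $j$ have input $y^j=(x^j,\sigma^j)\in\mathcal A^m$. For $\theta\in\mathbb C$, let $Q_\theta$ be the complex measure with density
$$\prod_{t\in[m]}\big(1+\theta\cdot\mathbf 1[x^1_t=\dots=x^k_t]\cdot\sigma^1_t\cdots\sigma^k_t\big).$$
Its total variation can be exponential in $m$. The next lemma shows that a short protocol sees little of this. We prove it by dominating $Q_\theta$, box by box, with a probability measure.

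LEMMA 5.1. *Let $K=2k4^k$ and $|\theta|\le N/(2K)$. For every $m$ and every partition of $(\mathcal A^m)^k$ into at most $2^C$ boxes $R$,*
$$\sum_R|Q_\theta(R)|\le2\,(k2^C)^{K|\theta|/N}.$$

*Proof.* Put $\kappa=2^{k-1}|\theta|/N$ and $\rho=2^k\kappa$, so that $4k\rho=K|\theta|/N\le1/2$.

Apply Lemma 4.1 to every side of every box. Consider a resulting sub-box $B=B_1\times\dots\times B_k$, with data $J_j$ and $\Delta_j$. Let $J=\bigcup_jJ_j$, $F=[m]\setminus J$, and $\Delta=\sum_j\Delta_j$. For $t\in J$, let $e_t$ be the number of players with $t\in J_j$. Call $t$ *consistent* if all these players fix $x^j_t$ to the same value $\xi_t$. Define
$$\omega(B)=\prod_{t\text{ consistent}}(1+\kappa n^{e_t-1}).$$

*An upper bound for $Q_\theta$.* Expanding the density gives
$$\frac{Q_\theta(B)}{u(B)}=\sum_{S'\subseteq J}\sum_{S\subseteq F}\theta^{|S'|+|S|}\sum_{z',z}\prod_jE_{B_j}\big[\mathbf 1[x_{S'}=z',\,x_S=z]\,\sigma^{S'\cup S}\big].$$
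A term vanishes unless every $t\in S'$ is consistent and $z'=\xi_{S'}$. Fix such an $S'$. Let $w_j=(2/n)^{|S'\setminus J_j|}$, and define $g^j$ on $\mathcal A^F$ by
$$g^j(v)=\frac{|\mathcal A|^{|F|}}{w_j}\,E_{B_j}\big[\mathbf 1[x_{S'}=\xi_{S'},\,y_F=v]\,\sigma^{S'}\big].$$
By item 2 of Lemma 4.1, $g^j$ satisfies the hypotheses of Lemma 4.2 with $\Delta_j$. In particular, $|g^j_S|\le2^{|S|}$.

The terms with this $S'$ sum to
$$\theta^{|S'|}\prod_jw_j\cdot\sum_{S\subseteq F}(\theta/N)^{|S|}E_z\prod_jg^j_S(z).$$
In the sum over $S$, bound each factor with $j\ge3$ by $2^{|S|}$ and apply Cauchy–Schwarz to the first two. Lemma 4.2 with $\gamma=\kappa/2$ shows that this sum has modulus at most $2^{\kappa\Delta}$. The factor in front has modulus
$$\prod_{t\in S'}|\theta|(2/n)^{k-e_t}\le\prod_{t\in S'}\kappa n^{e_t-1}.$$
Summing over $S'$,
$$|Q_\theta(B)|\le u(B)\,\omega(B)\,2^{\kappa\Delta}.\tag{5.1}$$

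*A dominating measure.* Define a probability measure $\nu$ as follows. All signs are uniform. Each index joins a set $D$ independently with probability $\rho$. For $t\in D$, draw a uniform $z_t\in[n]$, and let each player independently set $x^j_t=z_t$ with probability $1/2$. All remaining values are independent and uniform. Note that each single player's input is uniform under $\nu$.

The density of $\nu$ is a product over indices, and each factor is at least $1-\rho$. At a consistent $t$, consider the event that exactly the $e_t$ fixing players copy $z_t$. It shows that, everywhere on $B$, the factor is at least
$$1-\rho+\rho2^{-k}n^{e_t-1}\ge(1-\rho)(1+\kappa n^{e_t-1}).$$
Let $f_j\le2^{\Delta_j}$ be the density of $x_F$ under $B_j$, and let $f_j^D$ be its marginal on $D\cap F$. We obtain
$$\frac{\nu(B)}{u(B)}\ge(1-\rho)^{|J|}\,\omega(B)\,E_{D,z}\prod_jTf_j^D(z).$$
By Jensen's inequality and (2.2), the last expectation is at least $\exp(-\sum_jE_D\mathrm{KL}(f_j^D))$.

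By the chain rule and convexity, $\mathrm{KL}(f_j^D)$ is at most the sum, over $t\in D\cap F$, of the $t$-th chain-rule term of $\mathrm{KL}(f_j)$. Hence $E_D\mathrm{KL}(f_j^D)\le\rho\,\mathrm{KL}(f_j)\le\rho\Delta_j\ln2$. Also $(1-\rho)^{|J|}\ge2^{-2\rho\Delta}$. Therefore
$$\nu(B)\ge u(B)\,\omega(B)\,2^{-3\rho\Delta}.\tag{5.2}$$

*Summing.* Let $\Delta^*=\max_j\Delta_j$. By (5.1) and (5.2), $|Q_\theta(B)|\le\nu(B)\,2^{4k\rho\Delta^*}$. Item 3 of Lemma 4.1 and a union bound over boxes and players give $\nu(\Delta^*\ge\tau)\le k2^{C-\tau}$. Hence
$$\sum_R|Q_\theta(R)|\le E_\nu\big[2^{4k\rho\Delta^*}\big]\le\int_0^1(k2^C/v)^{4k\rho}\,dv\le2(k2^C)^{4k\rho}.\qquad∎$$

**5.2 Moment Matching:** Identify $[n]$ with $\mathbb Z_n$. The set $\mathbb Z_n^k$ splits into $N$ *diagonals* $\{c+(z,\dots,z):z\in\mathbb Z_n\}$. Let $E_j$ average a function over coordinate $j$, and let $\Pi=\prod_j(\mathrm{Id}-E_j)$. For a real function $\theta$ that is constant on each diagonal, define
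$$\mu_\theta=u\cdot(1+\Pi\theta).$$
This has total mass one and uniform marginals.

Call $\theta$ *balanced* if $|E_j\theta|\le n^{-1/8}$ everywhere, for every $j$. Expanding $\Pi$ shows that
$$\max_x|\Pi\theta(x)-\theta(x)|\le2^k\max_{j,x}|E_j\theta(x)|.\tag{5.3}$$
Each axis-parallel line meets $n$ distinct diagonals. Suppose the values on the diagonals are independent, have mean zero, and are at most $n^{1/4}$ in modulus. Then Hoeffding's inequality shows that $\theta$ is balanced except with probability $e^{-\Omega(n^{1/4})}$.

Fix a protocol and a random variable $\Theta$. Fill the diagonals with independent copies of $\Theta$, draw $m$ independent records from $\mu_\theta$, and let $\mathrm{acc}(\Theta)$ be the probability of acceptance. If $\mu_\theta$ has a negative entry, we count this as rejection.

LEMMA 5.2. *Fix $\eta\in(0,1)$, and let $1\le L\le n^{1/4}$ and $d\ge2$. Let $\Theta,\Theta'\in[-1+\eta,L]$ have mean zero and the same first $d-1$ moments. For every $m$ and every $C$-bit protocol,*
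$$|\mathrm{acc}(\Theta)-\mathrm{acc}(\Theta')|\le8N\Big(\frac{K_2L(C+d)}{Nd}\Big)^d+o(1).$$
*Here $K_2$ depends only on $k$ and $\eta$, and the $o(1)$ term depends only on $k$, $\eta$, and $n$.*

*Proof.* Replace $\Theta$ by $\Theta'$ one diagonal at a time. Consider the step for the diagonal through $c$, with indicator $\mathbf 1_c$. Condition on the other values, and let $\theta^\circ$ have these values and be zero on this diagonal. We may assume that $\theta^\circ$ is balanced, at a total cost of $o(1)$ over all $N$ steps.

By (5.3), $\mu_{\theta^\circ+v\mathbf 1_c}\ge(\eta/2)u$ for all $v\in[-1+\eta,L]$. In particular, $\mu_{\theta^\circ}=(1-\eta/2)\mu'+(\eta/2)u$ for a probability distribution $\mu'$. Thus, for every $v\in\mathbb C$,
$$\mu_{\theta^\circ+v\mathbf 1_c}=(1-\eta/2)\,\mu'+(\eta/2)\,u\cdot\big(1+(2v/\eta)\Pi\mathbf 1_c\big).\tag{5.4}$$

The players can produce such records from inputs in $\mathcal A^m$ without communicating. For each $t$, with probability $1-\eta/2$ they draw the record from $\mu'$ using public coins. Otherwise, player $j$ takes $x^j_t+c_j$ if $\sigma^j_t=1$, and a fresh uniform symbol if $\sigma^j_t=-1$. Since
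$$\Pi\mathbf 1_c(a)=\sum_z\prod_j\big(\mathbf 1[a_j=z+c_j]-1/n\big),$$
the second rule maps one record of $Q_w$ to $u\cdot(1+2^{-k}w\,\Pi\mathbf 1_c)$. With $w=2^{k+1}v/\eta$, the whole procedure therefore maps $Q_w$ to the $m$-th power of (5.4). By linearity, this is an identity of complex measures.

Let $\phi(v)=\sum_i\phi_iv^i$ be the acceptance probability under (5.4), viewed as a polynomial in $v$. It is an average, over the coins, of sums of $Q_w(R)$ over accepting boxes. Lemma 5.1, applied with $C'=C+3d$, gives
$$|\phi(v)|\le2e^{\lambda|v|},\qquad\lambda=\frac{2^{k+1}K\ln(k2^{C'})}{\eta N},$$
whenever $\lambda|v|\le\frac12\ln(k2^{C'})$. This range includes the circle $|v|=d/\lambda$. Cauchy's estimate then gives $|\phi_i|\le2e^d(\lambda/d)^i$.

The terms with $i<d$ cancel in $E\phi(\Theta)-E\phi(\Theta')$. So if $\lambda L/d\le1/2$,
$$|E\phi(\Theta)-E\phi(\Theta')|\le2\sum_{i\ge d}|\phi_i|L^i\le8(e\lambda L/d)^d.$$
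If $\lambda L/d>1/2$, this bound exceeds one and holds trivially. Summing over the $N$ steps proves the lemma. ∎

We next construct variables that match many moments but give very different degrees of dependence. Variables of this kind underlie the sample lower bounds of [21, 23].

LEMMA 5.3. *For every $\zeta>0$ there are $\eta,A>0$ with the following property. For every $d\ge1$, there are mean-zero $\Theta,\Theta'\in[-1+\eta,\,2Ad^2]$ with the same first $d$ moments such that*
$$E[(1+\Theta)\lg(1+\Theta)]\le\zeta\qquad\text{and}\qquad E|\Theta'|\ge2-\zeta.$$

*Proof.* Choose $\eta\in(0,1)$ and $b\ge2$ with $2(1-\eta)(1-1/b)>2-\zeta$. For $A\ge4b$, define
$$h(v)=\prod_{i=1}^d\Big(1-\frac v{Ai^2}\Big),\qquad g(v)=v(v-1)(v-b)h(v).$$
Give each of the $d+3$ roots $v$ of $g$ the weight $w(v)=(b-1)/g'(v)$. By Lagrange interpolation, $\sum_vw(v)v^i=0$ for $0\le i\le d+1$. So the normalized negative and positive parts of $w$ are the laws of variables $V$ and $V'$ with the same first $d$ moments.

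At the three small roots,
$$w(0)=1-1/b,\qquad w(1)=-1/h(1),\qquad w(b)=1/(b\,h(b)),$$
and both $h(1)$ and $h(b)$ lie in $[1-2b/A,\,1]$. At $v=Ai^2$,
$$|vh'(v)|=\prod_{j\ne i}|1-i^2/j^2|=\frac{(d-i)!\,(d+i)!}{2(d!)^2}\ge\frac12.$$
Hence $|w(v)|\le8b/v^2$, and the sum of $|w(v)|\,v\lg v$ over these large roots is $O(b\log A/A)$.

Let $A\to\infty$. Uniformly in $d$, the common mean $a$ of $V$ and $V'$ tends to 1, $E[V\lg V]$ tends to 0, and $\Pr[V'=0]$ tends to $1-1/b$. Set $\Theta=(1-\eta)(V/a-1)$, and define $\Theta'$ from $V'$ in the same way. By convexity,
$$E[(1+\Theta)\lg(1+\Theta)]\le(1-\eta)E[(V/a)\lg(V/a)]\to0.$$
Since $\Theta'$ has mean zero, $E|\Theta'|\ge2(1-\eta)\Pr[V'=0]$. A sufficiently large $A$ therefore works. ∎

THEOREM 5.1. *Fix $\epsilon$, and consider a $P$-pass, $W$-space algorithm that, with probability $3/4$, rejects when $|r-s|\ge2-\epsilon$.*

*(a) If it accepts with probability $3/4$ when $I\le\epsilon$, then $PW=\Omega(n^{k-1}/\log n)$.*

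*(b) If it accepts with probability $3/4$ when $|r-s|\le\epsilon^2n^{-k}$, then $PW=\Omega(n^{(k-1)/2})$.*

*The same bounds hold for the total communication of $k$ players who each hold one coordinate, with any number of rounds.*

*Proof.* (a) Take $\Theta,\Theta'$ from Lemma 5.3 with $\zeta=\epsilon/200$ and $d=\lceil2\ln N\rceil$. Then $L=2Ad^2=O(\log^2n)$. With probability $1-o(1)$, $\theta$ is balanced and the averages of $|\theta|$ and $(1+\theta)\lg(1+\theta)$ are within $o(1)$ of their means. By (5.3), we then have
$$\mathrm{KL}(\mu_\theta\|u)\lg e\le\zeta+o(1)\ \text{ under }\Theta,\qquad|\mu_\theta-u|\ge2-\zeta-o(1)\ \text{ under }\Theta'.$$

Let $m$ be a large constant multiple of $n^k$. Under $\Theta'$, (2.1) gives $|r-s|\ge2-\epsilon$ with probability $0.98$. Under $\Theta$, we use $I\ln2\le\mathrm{KL}(r\|u)$ and
$$E\,\mathrm{KL}(r\|u)=\mathrm{KL}(\mu_\theta\|u)+E\,\mathrm{KL}(r\|\mu_\theta)\le\mathrm{KL}(\mu_\theta\|u)+n^k/m,$$
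where the last step bounds KL by $\chi^2$. By Markov's inequality, $I\le\epsilon$ with probability $0.98$.

A correct protocol therefore has $\mathrm{acc}(\Theta)-\mathrm{acc}(\Theta')\ge0.4$. If $C+d\le N/(2eK_2Ad)$, Lemma 5.2 bounds this difference by $8Ne^{-d}+o(1)=o(1)$. Hence $C=\Omega(N/\log n)$.

(b) Choose constants $\eta\in(0,1)$ and $b\ge2$ with $2(1-\eta)(1-1/b)>2-\epsilon/2$. Let $V'$ equal $b$ with probability $1/b$, and 0 otherwise. Take $\Theta=0$ and $\Theta'=(1-\eta)(V'-1)$.

Under $\Theta$ the source is uniform. Under $\Theta'$, with probability $1-o(1)$, its distance from uniform is at least $2-\epsilon/2$. By (2.1), with $m$ a large constant multiple of $n^{3k}$, a correct protocol again has $\mathrm{acc}(\Theta)-\mathrm{acc}(\Theta')\ge0.4$. Lemma 5.2 with $d=2$ and $L=b$ bounds the difference by $O((C+2)^2/N)+o(1)$. Hence $C=\Omega(\sqrt N)$. ∎

By the Pinsker and Bretagnolle–Huber inequalities [20], $I\le\epsilon$ implies $|r-s|\le\sqrt{2\epsilon}$, and $|r-s|\ge2-\epsilon$ implies $I\ge\lg(1/\epsilon)$. Since $\epsilon$ may be any small constant, part (a) applies to approximating $|r-s|$ with any constant additive error below 1. It also applies to approximating $I$ with any constant additive error.

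## 6 Conclusions and Open Problems

For a fixed number of coordinates, the distributed model has three space exponents: $k-1$ for additive approximation, $k/2$ for one-pass testing, and $(k-1)/2$ for testing in a few passes.

Our bounds are tight in $\epsilon$ only for one-pass testing and for one-pass approximation of $|r-s|$ on pairs. Is $n^{k-1}/\epsilon^2$ the right bound for approximation in general? For pairs, can the third pass in Theorem 3.3 be removed? Finally, all our lower bounds use adversarial orders, and it would be interesting to know the exponents when the items arrive in random order.
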